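\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}
\newtheorem{rema}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Lift-and-Project Method Converges to the Wrong Value\\
on an Open Set of Benders Reformulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disjunctive Benders decomposition solves mixed-binary programs without branching when its disjunctions follow a fixed priority order and only some earlier cuts are reused. Implementations reuse all earlier cuts and choose disjunctions from the current fractional values. We show that the resulting loop can converge to a wrong value, and that no genericity assumption on the data prevents this. There is an open set of feasible instances with 21 binary variables on which the most-fractional rule generates infinitely many deepest, facet-defining cuts, each of which improves the bound, while together they close an arbitrarily small fraction of the gap. The result holds for a broad class of value-based rules, for every norm-based normalization, and for the vertical reverse polar normalization. Adding a cut for every fractional variable also fails, for an open set of cost vectors. The cause is a feedback loop through which the optimal vertices steer the cuts toward the objective.
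\end{abstract}

\section{Introduction}
Fang, Sin and Byeon \cite{FSB} bring integrality into Benders decomposition (BD) by generating disjunctive cuts with ordinary Benders oracles. One of their aims is to counter the tailing off of BD. Using the specialized lift-and-project algorithm of Balas, Ceria and Cornu\'ejols \cite{BCC93}, they prove that a linear programming master suffices for mixed-binary programs. That algorithm always splits on the fractional variable of largest index, and hides from the cut generator all cuts from that index or a larger one. Their experiments instead select the variable by its value and reuse all cuts. The classical implementation of lift-and-project likewise reuses cuts, and generates them in rounds \cite{BCC96}. This paper asks whether these versions of the method converge.

\subsection{Problem statement}
We consider Benders reformulations
\begin{equation}\label{mbp}
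z^*=\min\{c^\top x+t:\ (x,t)\in\cP,\ x_1,\dots,x_\ell\in\{0,1\}\},\qquad
\cP=\{(x,t):x\in X,\ Ax+\beta t\ge b\},
\end{equation}
where $X\subseteq[0,1]^\ell\times\R^{n-\ell}$ is a polytope and $\beta>0$ is a vector. The subproblem $\min\{y:\beta y\ge b-Ax\}$ has complete recourse, and the rows of $Ax+\beta t\ge b$ are its optimality cuts.

For a polyhedron $\cQ\subseteq\cP$, write $\cQ^i=\overline{\operatorname{conv}}(\cQ\cap\{x_i\in\{0,1\}\})$. Following \cite{FSB}, a cut at $\hat z=(\hat x,\hat t)$ is an optimal solution of
\begin{equation}\label{cgp}\tag{\texttt{CGP}}
\max\Big\{\alpha_0-\alpha^\top\hat z:\ \alpha^\top z\ge\alpha_0\ \ \forall z\in\cQ^i,\ \ \max_{w\in\cC}\alpha^\top w\le1\Big\}.
\end{equation}

\begin{assu}\label{ass}
The set $\cC\subseteq\R^{n+1}$ is the unit ball of a norm or a polytope, and it contains $(0,\gamma_\cC)$ for some $\gamma_\cC>0$.
\end{assu}

This covers all norm-based normalizations and the vertical reverse polar normalization $\cC=\{(0,1)\}$. Both types are used in the experiments of \cite{FSB}.

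\begin{algorithm}[h]
\caption{Lift-and-project loop with reuse of all cuts}\label{alg}
\begin{algorithmic}[1]
\State $\cQ\gets\cP$
\While{$\cQ\neq\emptyset$}
\State Find an optimal vertex $\hat z$ of $\min\{c^\top x+t:(x,t)\in\cQ\}$
\If{$\hat x_1,\dots,\hat x_\ell\in\{0,1\}$} \Return $\hat z$\EndIf
\State Select a set $I$ of fractional binary variables
\State Solve \eqref{cgp} for each $i\in I$; then add the resulting cuts to $\cQ$
\EndWhile
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg} in exact arithmetic. Generating the rows of $\cP$ through a Benders oracle does not change the programs it solves. We consider two kinds of selection.
\begin{itemize}[leftmargin=*]
\item A \emph{score rule} selects one fractional variable maximizing $S(\hat x_i)$, where $S:(0,1)\to\R$ is any function that is strictly monotone on some open interval. Examples are the most fractional, least fractional, largest and smallest fractional variable.
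\item The \emph{full-round rule} selects every fractional binary variable.
\end{itemize}

\subsection{Motivating example}\label{sec:example}
An informal argument suggests that failure should be exceptional. Let $\cQ_\infty$ be the intersection of all relaxations in an infinite run of full rounds. If the objective has a unique minimizer over $\cQ_\infty$, the iterates approach this extreme point, and it must be integral because otherwise a deepest cut would remove it. A fixed compact convex set has a unique minimizer for almost every objective. The flaw is that $\cQ_\infty$ depends on the objective.

To see how, let $p,q,h$ be affine functions such that the constraints imply
\[
x_i=0\ \Rightarrow\ p\ge h,\qquad\qquad x_i=1\ \Rightarrow\ q\ge h .
\]
From $t\ge p$ and $t\ge q$ one derives the cut $t\ge h$. The same constraints derive $t\ge\Lambda+sh$ from $t\ge\Lambda+sp$ and $t\ge\Lambda+sq$, for every affine $\Lambda$ and every $s>0$. Finitely many constraints can therefore repeat a pattern of cuts at scales $1,\rho,\rho^2,\dots$, with finite total progress.

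At scale $s$ the objective has the effective slope $\xi=(c+\nabla\Lambda)/s$. This quantity grows as $s$ shrinks, and would eventually destroy the pattern. Suppose, however, that the sign of $\xi$ decides between two optimal vertices, and that their cuts differ slightly. In one dimension we may then obtain
\[
\xi\ \longmapsto\ (\xi-\kappa\operatorname{sign}\xi)/\rho ,
\]
which maps $[-\kappa/\rho,\kappa/\rho]$ into itself for $\rho\ge1/2$. The cuts read off the objective one digit at a time and become parallel to it, for a whole interval of objectives. Our constructions realize this feedback in every direction.

\subsection{Related literature}
For binary variables, $\ell$ successive disjunctive hulls give the integer hull \cite{Balas}. Finite methods that add one cut at a time go back to Jeroslow \cite{Jeroslow} and Blair \cite{Blair}, and the version used in \cite{FSB} is from \cite{BCC93}. Sen and Sherali \cite{SS} study when disjunctive cutting plane methods converge and when they do not. Recent finite Gomory methods \cite{Gomory26} also impose an order on the choices of the algorithm.

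Individual examples of failure are known. With general integer variables, split cuts may have no finite proof of optimality \cite{CKS}, and the strongest cut from a given split can prevent termination even in the plane \cite[Remark 19]{plane}. The closest example is that of Owen and Mehrotra \cite{OM}, discussed in \cite{BCDJ}: with two general integer variables, cutting off optimal vertices by variable disjunctions converges to a wrong value. We also recall a nontermination example for disjunctive cuts due to Kazachkov and Balas, which we have not been able to consult. Zanette, Fischetti and Balas \cite{ZFB} observe experimentally that pure cut loops stall as their cuts become nearly parallel to the objective.

We know of no earlier result showing convergence to a wrong value on an open set of instances, or for an open set of cost vectors. The idea that overlapping contractions make a thin phenomenon persistent is that of a blender in dynamical systems \cite{BD}. Our bounds on $\xi$ are versions of the boundedness theorem for the perceptron \cite{BL}.

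\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \emph{A wrong limit on an open set of instances.} Every score rule fails on a nonempty open set of data $(c,A,\beta,b)$, with an arbitrarily small fraction of the gap closed (Theorem~\ref{th:open}). Neither general position nor a sufficiently small random perturbation restores convergence.
\item \emph{A wrong limit for full rounds.} Using all fractional variables fails for an open set of cost vectors (Theorem~\ref{th:rounds}).
\item \emph{Failure with the strongest cuts.} In both results each cut is the unique deepest cut and defines a facet of the current disjunctive hull. One construction serves all normalizations in Assumption~\ref{ass}, up to a scale parameter.
\end{itemize}

\subsection{Notation and preliminaries}
We call an affine function $h$ a \emph{plane} and identify it with the inequality $t\ge h$. Gradients are taken within the space on which a function is defined. The Euclidean norm is $|\cdot|$, and $R_\cC=\max_{w\in\cC}|w|$. We use one external result \cite[Theorem 1]{FSB}: the optimal value of \eqref{cgp} is
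\begin{equation}\label{gauge}
\inf\{\tau\ge0:(\hat z+\tau\cC)\cap\cQ^i\ne\emptyset\}.
\end{equation}

\subsection{Organization of the paper}
Section~\ref{sec:cut} gives a criterion that identifies the output of \eqref{cgp}. Section~\ref{sec:open} treats score rules and Section~\ref{sec:rounds} treats full rounds. Section~\ref{sec:disc} discusses remedies and limitations, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~\ref{app}.

\section{Cuts that do not depend on the normalization}\label{sec:cut}
If the iterate lies just below the interior of a facet, all normalizations select that facet.

\begin{prop}\label{pr:cut}
Let $\cQ\subseteq\cP$ be a polyhedron closed under increasing $t$, and let $L$ be the affine hull of its projection onto $x$. Let $(\hat x,\hat t)\in\cQ$, let $h$ be a plane, and let $r>0$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $t\ge h(x)$ holds on $\cQ\cap\{x_i\in\{0,1\}\}$;
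\item every $x\in L$ with $|x-\hat x|<r$ is a convex combination of points $y$ with $y_i\in\{0,1\}$ and $(y,h(y))\in\cQ$;
\item $0<h(\hat x)-\hat t<r\gamma_\cC/R_\cC$.
\end{enumerate}
Then $t\ge h$ defines a facet of $\cQ^i$, and on $L\times\R$ every optimal solution of \eqref{cgp} is a positive multiple of it.
\end{prop}

\section{Score rules: a wrong limit on an open set}\label{sec:open}

\begin{theo}\label{th:open}
For every score rule there is an $n$ with the following property. Let $\ell=21$, $X=[0,1]^n$ and $\varepsilon>0$, and let $\cC$ satisfy Assumption~\ref{ass}. There is a nonempty open set of data $(c,A,\beta,b)$ for which $1\le z^*<\infty$ and every run of Algorithm~\ref{alg} behaves as follows.
\begin{enumerate}[label=(\roman*)]
\item It never terminates.
\item Every cut is the unique optimal solution of \eqref{cgp} and defines a facet of the current $\cQ^i$.
\item The bound increases strictly at every iteration and stays in $[-\varepsilon,\varepsilon]$.
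\end{enumerate}
\end{theo}

We first describe a periodic sequence of cuts. We then build constraints that make the algorithm follow it, and modify them to introduce contraction and feedback.

\subsection{A reference sequence of cuts}
Let $N$ be a large odd multiple of $63$, and let $U=\{u\in\R^N:\sum_ju_j=0\}$. Coordinates are indexed modulo $N$, and $\bar e_j$ is the projection of the unit vector $e_j$ onto $U$. For $k\in\mathbb Z$ define, on $U$,
\begin{gather*}
a_k(u)=u_k+\frac{3k}{N},\qquad
b_k=\frac{a_{k-N}+2a_{k-N+1}+2a_{k-N+3}+2}{5},\\
g_k=\max\{a_{k-N},\dots,a_{k-1}\},\qquad
\Delta_k=a_k-a_{k-1},\qquad v_k=a_{k+3}-a_{k+1}.
\end{gather*}
Note that $a_k=a_{k-N}+3$. Let $w_k^0$ be the point at which the $N$ planes of $g_k$ agree, and put
\[
w_k^{1}=w_k^0-\bar e_{k+1},\qquad w_k^{-1}=w_k^0-\bar e_{k+3},
\qquad\text{so that}\quad w_k^1-w_k^{-1}=\nabla v_k .
\]

\begin{prop}\label{pr:wave}
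\begin{enumerate}[label=(\roman*)]
\item The unique minimizer of $g_k$ is $w_k^0$. Moreover, $w_{k+1}^0=w_k^0-3\bar e_k$ and $\min g_{k+1}=\min g_k+3/N$.
\item The minimum of $\max\{g_k,b_k\}$ is $\min g_k+1/N$, attained exactly on the segment $[w_k^1,w_k^{-1}]$. At $w_k^1$ all $N+1$ planes agree except $a_{k-N+1}$, which is smaller by $1$. At $w_k^{-1}$ the exception is $a_{k-N+3}$.
\item $\max\{a_{k-N},b_k\}\le g_{k+1}-1/5$ on $U$.
\end{enumerate}
\end{prop}

Stage $k$ starts from $g_k$ and consists of two cuts. The first cut, $b_k$, creates an optimal edge, and a small slope $\xi$ selects an endpoint according to the sign of $\ip{\xi}{\nabla v_k}$. The second cut, $a_k$, leads to $g_{k+1}$.

Accordingly, a \emph{task} is a pair $\tau=(k,\sigma)$ with $\sigma\in\{0,1,-1\}$. Its point is $w_\tau=w_k^\sigma$, and its \emph{parents} are $p_\tau=a_{k-1}$ and $q_\tau=a_{k-2}$. Its remaining data are as follows.
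\begin{center}
\begin{tabular}{cccc}
 & model planes & target $h_\tau$ & $\delta_\tau=(h_\tau-p_\tau)(w_\tau)$\\ \hline
$\sigma=0$ & $a_{k-N},\dots,a_{k-1}$ & $b_k$ & $2/5$\\
$\sigma=\pm1$ & $a_{k-N},\dots,a_{k-1},b_k$ & $a_k$ & $3$
\end{tabular}
\end{center}
Replacing $k$ by $k+N$ adds $3$ to all these planes, so we identify the two tasks. The \emph{class} of $\tau$ is $i(\tau)=(k\bmod7,\sigma)$. There are 21 classes.

\subsection{The binary variables}
Each class receives one binary variable, which will be an affine function on $U$. For $i=(r,\sigma)$ with $0\le r\le 6$, let $\zeta_i\in U$ have entries $1$ at the indices congruent to $r+4+7\sigma$ modulo $63$, entries $-1$ at those congruent to $r+25+7\sigma$, and zeros elsewhere. These vectors have disjoint supports.

Define $\Phi:U\to\R^7$ by $\Phi(u)_r=\sum_{j\equiv r\ (\mathrm{mod}\ 7)}u_j$. We will see that $\Phi(w_\tau)$ depends only on $i=i(\tau)$; call it $\Phi_i$. Choose $\lambda_0\in(0,1)$ near which the score $S$ is strictly monotone. Let $\varsigma=1$ if it increases there and $\varsigma=-1$ otherwise. Set
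\begin{equation}\label{xdef}
x_i(u)=\lambda_0+\frac{126}{N}\ip{\zeta_i}{u}
+\frac{\varsigma}{\sqrt N}\big(2\ip{\Phi_i}{\Phi(u)}-|\Phi_i|^2\big).
\end{equation}

\begin{prop}\label{pr:chord}
Let $N$ be sufficiently large. For each task $\tau=(k,\sigma)$, with $i=i(\tau)$, there are $y_\tau^0,y_\tau^1\in U$ whose segment contains $w_\tau$, such that:
\begin{enumerate}[label=(\alph*)]
\item near $w_\tau$, all 21 variables are fractional and $x_i$ has strictly the best score;
\item $x_i(y_\tau^0)=0$ and $x_i(y_\tau^1)=1$, and the other 20 variables are in $(0,1)$ at both points;
\item at $y_\tau^0$, $h_\tau=p_\tau$ and all other model planes are smaller; at $y_\tau^1$ the same holds with $q_\tau$;
\item every other task $\tau'$ of class $i$ has $p_{\tau'}>h_{\tau'}$ at $y_\tau^0$ and $q_{\tau'}>h_{\tau'}$ at $y_\tau^1$;
\item $v_{k-1}(y_\tau^1)=0$;
\item the gradients of the 21 variables and of $\Delta_{k-1},\dots,\Delta_{k+3}$ are linearly independent.
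\end{enumerate}
\end{prop}

Fix such an $N$. By (f), we can complete the 21 variables to affine coordinates $x\in\R^{n}$ on $U$, where $n=N-1$. Scale the new coordinates so that they lie in $(0,1)$ at every $y_\tau^0$ and $y_\tau^1$. Let $X=[0,1]^n$, and let $\|f\|=\max_X|f|$ for affine $f$.

\subsection{The instance}\label{sec:instance}
Let $\kappa\ge0$ be small and $\rho=1-\kappa^2$. For $\tau=(k,\sigma)$ put
\[
(A_\tau,B_\tau)=
\begin{cases}
(p_\tau-h_\tau,\ q_\tau-h_\tau),&\sigma=0,\\
(-\Delta_k-\sigma\kappa v_k,\ \rho A_\tau-\Delta_{k-1}),&\sigma=\pm1.
\end{cases}
\]
At $\kappa=0$ the first formula holds in both cases. The factor $\rho$ will produce contraction, and the term $\sigma\kappa v_k$ will produce feedback.

Let $i=i(\tau)$. Choose affine functions $C_{\tau,1},\dots,C_{\tau,N-4}$, independent of $\kappa$ and vanishing at $y_\tau^1$, so that at $\kappa=0$
\begin{equation}\label{basis}
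A_\tau,\ x_i,\quad B_\tau,\ 1-x_i,\ C_{\tau,1},\dots,C_{\tau,N-4}
\end{equation}
is a basis of the affine functions on $U$. If $\sigma=\pm1$, take the first three $C_{\tau,j}$ to be
\begin{equation}\label{special}
v_{k-1}\qquad\text{and}\qquad x_{i'}-\varphi_{\tau,i'}\Delta_{k-1}
\quad\text{for } i'=i(k-1,1)\text{ and } i'=i(k-1,-1).
\end{equation}
Here $\varphi_{\tau,i'}=x_{i'}(y_\tau^1)/\Delta_{k-1}(y_\tau^1)$, whose denominator is nonzero by (c). Parts (e) and (f) permit this choice. For the remaining functions, complete the basis arbitrarily and subtract multiples of $x_i$. Finally, let $C_{\tau,0}=-\sum_{j\ge1}C_{\tau,j}$.

The central instance has $c=0$ and the rows
\begin{align}
A_\tau+Mx_{i(\tau)}+\kappa^3t&\ge0 &&\text{for all }\tau,\label{rowA}\\
B_\tau+\vartheta C_{\tau,j}+M(1-x_{i(\tau)})+\kappa^3t&\ge0 &&\text{for all }\tau,\ 0\le j\le N-4,\label{rowB}\\
t&\ge s\,a_m &&\text{for }-N\le m\le-1.\label{rowI}
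\end{align}
By (b) and (d), we can fix a small $\vartheta>0$ and then a large $M$ so that the following holds at $\kappa=0$ for the rows \eqref{rowA}--\eqref{rowB}. All are strict at every $w_\tau$. At $y_\tau^0$, all are strict except row \eqref{rowA} of $\tau$, which is tight. At $y_\tau^1$, all are strict except the rows \eqref{rowB} of $\tau$, which are tight.

We next choose $\kappa>0$ sufficiently small, and then $s\in(0,\kappa^3]$ sufficiently small in terms of $\cC$ and $\varepsilon$. The open set of Theorem~\ref{th:open} consists of \emph{all data whose entries differ from those of the central instance by less than $\kappa^3s$}. From now on, constants in $O(\cdot)$ may depend on the choices made before $\kappa$. They do not depend on $\kappa$, $s$, the perturbation or the iteration.

Let $\Pi_\tau$ be the projection onto the span of the first two functions in \eqref{basis}, along the span of the others. For $\sigma=\pm1$ and $i'$ as in \eqref{special},
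\begin{equation}\label{deadbeat}
\Pi_\tau\Delta_{k-1}=\rho A_\tau,\qquad \Pi_\tau v_{k-1}=0,\qquad
\Pi_\tau x_{i'}=\rho\,\varphi_{\tau,i'}A_\tau .
\end{equation}
These identities will keep the effects of the perturbation from accumulating.

\subsection{The run of the algorithm}
The next proposition describes one iteration, uniformly over all scales. We regard $c$ as a gradient on $U$.

\begin{prop}\label{pr:step}
There is an $\eta>0$ such that the following holds for sufficiently small $\kappa$ and $s$. Suppose $\cQ$ is described by $x\in X$, the perturbed rows \eqref{rowA}--\eqref{rowB}, and one plane
\[
\tilde F=\Lambda+s'(F+E_F)
\]
for each model plane $F$ of a task of stage $k$. Suppose that $0<s'\le s$, $\|\Lambda\|\le1$ and $e:=\max_F\|E_F\|\le\eta$, and that $\xi:=(c+\nabla\Lambda)/s'$ satisfies $|\xi|\le\eta$.
\begin{enumerate}[label=(\roman*)]
\item Every optimal vertex lies over a point within $O(e)$ of $w_\tau$, for a task $\tau=(k,\sigma)$ with these model planes. Moreover, $\sigma\ip{\xi}{\nabla v_k}\le O(e)$.
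\item At this vertex the rule selects $i=i(\tau)$, and the conclusion of Proposition~\ref{pr:cut} holds for
\[
\tilde h=\tilde p_\tau+\tilde\Pi(\tilde q_\tau-\tilde p_\tau)=\Lambda+s'\big(h_\tau+O(e+\kappa)\big).
\]
Here $\tilde\Pi=\Pi_\tau+O(\kappa^3)$ is a projection onto $\operatorname{span}(\tilde A,x_i)$, for some $\tilde A=A_\tau+O(\kappa^3)$.
\end{enumerate}
\end{prop}

Write $H_{-N},\dots,H_{-1}$ for the perturbed planes \eqref{rowI}, and put $s_m=s$ for $m<0$.

\begin{prop}\label{pr:run}
Every run passes through stages $k=0,1,2,\dots$. Stage $k$ performs task $(k,0)$ and then a task $(k,\sigma_k)$ with $\sigma_k=\pm1$, both as in Proposition~\ref{pr:step} with $e=O(\kappa)$. If $H_k$ denotes its second cut, there is an $s_k>0$ such that
\begin{gather}
H_k-H_{k-1}=s_k\big(\Delta_k+\sigma_k\kappa v_k+O(\kappa^3)\big),\qquad
s_k=\big(1-\kappa^2+O(\kappa^3)\big)s_{k-1},\label{inv1}\\
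\xi^k:=\frac{c+\nabla H_k}{s_k}-\bar e_k=O(\kappa).\label{inv2}
\end{gather}
\end{prop}

Thus the cuts converge geometrically to a plane with gradient exactly $-c$, although $c$ never enters \eqref{cgp}.

\section{Full rounds: a wrong limit for an open set of costs}\label{sec:rounds}
One might attribute Theorem~\ref{th:open} to the variables that a score rule passes over. The same feedback occurs when none is passed over.

\begin{theo}\label{th:rounds}
Let $\ell=10$, $n=15$ and $\varepsilon>0$, and let $\cC$ satisfy Assumption~\ref{ass}. There are a relaxation $\cP$ and a nonempty open set of cost vectors $c$ for which $1\le z^*<\infty$, while every run of Algorithm~\ref{alg} with full rounds is infinite and has all its bounds in $[-\varepsilon,\varepsilon]$. Every cut defines a facet of the current $\cQ^i$ and is the unique optimal solution of \eqref{cgp} up to the equations of $X$.
\end{theo}

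The construction is given in Appendix~\ref{app:rounds}. Each round reproduces ten planes at a smaller scale. One of them is nearly parallel to the objective, and the vertex at which it is minimized determines the next correction.

\section{Discussion}\label{sec:disc}
\begin{rema}[Strengthening and lifting]
The usual post-processing does not alter these runs. No binary variable is integral at an iterate, so there is nothing to lift. Monoidal strengthening uses the multipliers of the bounds on the other binary variables. These vanish by complementary slackness, since each cut is tight, on both sides of its disjunction, at a point where those bounds are slack.
\end{rema}

Algorithm~\ref{alg} departs from the finite algorithm of \cite{BCC93,FSB} in both selection and reuse. The argument of \cite{BCC93} shows that reuse can be kept. Fix a finite description for each polyhedron.

\begin{prop}\label{pr:fix}
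In Algorithm~\ref{alg}, select the fractional variable of largest index $i$, and let $F$ be the subspace $\{x_j=\hat x_j,\ i<j\le\ell\}$. In place of solving \eqref{cgp}, take a violated inequality from the description of $(\cQ\cap F)^i$ and lift it to a valid inequality for $\cQ^i$. The resulting algorithm, which reuses all cuts, terminates.
\end{prop}

Lexicographic safeguards therefore play different roles in linear and mixed-binary programming. In the simplex method they can be replaced by a small perturbation of the data. In the lift-and-project method they cannot.

Our results have limits. They concern the pure cut loop, so they do not affect the correctness of branch-and-cut codes, including that of \cite{FSB}. The open sets are small, and we make no claim about how often this mechanism occurs in practice. Theorem~\ref{th:rounds} perturbs only the costs. Rules that select a single variable by the depth of its cut are not covered.

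\section{Conclusions}\label{sec:concl}
Cuts that use integrality do not by themselves remove tailing off. With the usual selection rules, deepest facet-defining lift-and-project cuts can improve the bound forever while closing almost none of the gap. For score rules this behavior survives every sufficiently small change in the data. It remains open whether the same is true for full rounds, and whether two binary variables already suffice.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Proposition~\ref{pr:cut}}
By (i) and (ii), $\cQ^i$ lies in $\{x\in L,\ t\ge h(x)\}$ and coincides with it where $|x-\hat x|<r$. Hence $t\ge h$ defines a facet.

Among the vectors of $\cC$ parallel to $L\times\R$, let $w$ maximize the linear part of $t-h(x)$. The maximum $m$ is at least $\gamma_\cC$. Put $\tau=(h(\hat x)-\hat t)/m$ and $z'=\hat z+\tau w$. The point $z'$ lies on the graph of $h$, and $|z'-\hat z|<r$ by (iii). It is therefore in the relative interior of the facet. No smaller multiple of $\cC$ reaches $\{x\in L,\ t\ge h(x)\}$, so \eqref{gauge} equals $\tau$. Any optimal solution of \eqref{cgp} satisfies
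\[
\tau=\alpha_0-\alpha^\top\hat z\le\alpha^\top(z'-\hat z)=\tau\alpha^\top w\le\tau .
\]
It is thus tight at $z'$ and violated at $\hat z$. On $L\times\R$, such a valid inequality is a positive multiple of the facet inequality. \qed

\subsection{Proof of Proposition~\ref{pr:wave}}
The planes of $g_k$ have a constant sum $N\mu$ on $U$. Hence $g_k\ge\mu$, with equality only where they all agree. At $w_k^0-3\bar e_k$, all planes of $g_{k+1}$ equal $\mu+3/N$. This proves (i).

Add $\frac52b_k$, $\frac12a_{k-N}$, and the $N-3$ planes of $g_k$ that do not occur in $b_k$. The weights sum to $N$ and the result is $N\mu+1$. Thus $\max\{g_k,b_k\}\ge\mu':=\mu+1/N$. Equality holds exactly when these $N-1$ planes equal $\mu'$ and $a_{k-N+1},a_{k-N+3}\le\mu'$. The last two then sum to $2\mu'-1$, which gives (ii).

For (iii), use $a_{k-N}=a_k-3$ and $b_k=(a_k+2a_{k-N+1}+2a_{k-N+3}-1)/5$. \qed

\subsection{Proof of Proposition~\ref{pr:chord}}
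In this proof only, asymptotic notation refers to $N\to\infty$.

\emph{Part (a).} The entries of $w_k^0$ at indices $k-N,\dots,k-1$ form an arithmetic progression with difference $-3/N$. Hence $\ip{\zeta_j}{w_\tau}=O(1)$ for every class $j$. Also, $\Phi(w_k^0)$ has entry $\frac37(3-m)$ at residue $k+m$, for $0\le m\le6$. It follows that $\Phi(w_\tau)$ depends only on the class of $\tau$, and not on $N$.

The 21 vectors $\Phi_i$ are distinct. Indeed, up to a constant vector, $\Phi_{(0,0)}-\Phi_{(r,\sigma)}$ equals $3(e_0+\dots+e_{r-1})$ plus one of $0,e_{r+1},e_{r+3}$, with indices modulo $7$. Differences of entries modulo $3$ determine the last term. The remainder determines $r$, and then $\sigma$ is known.

At $w_\tau$, the last term of $x_j$ in \eqref{xdef} is $\varsigma N^{-1/2}(|\Phi_i|^2-|\Phi_i-\Phi_j|^2)$, and the middle term is $O(1/N)$. All variables are therefore $\lambda_0+o(1)$, and $\varsigma x_j$ is strictly largest for $j=i$. This proves (a).

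\emph{Part (b).} Write $\lambda=x_i(w_\tau)$, $\delta=\delta_\tau$ and $J=\{k-7,k-14,\dots,k-N+7\}$. Define
\begin{gather*}
d=\theta\zeta_i-\frac\delta\lambda\bar e_{k-1}+\frac{\delta}{1-\lambda}\bar e_{k-2}
+\frac1N\sum_{m\in J}(e_{m-2}-e_{m-1}),\\
y_\tau^0=w_\tau-\lambda d,\qquad y_\tau^1=w_\tau+(1-\lambda)d .
\end{gather*}
Since $\Phi(\zeta_i)=0$ and $|\zeta_i|^2=2N/63$, adding $\zeta_i$ increases $x_i$ by $4$ and leaves the other variables unchanged. The rest of $d$ has $\ell_1$-norm $O(1)$, so it changes each variable by $o(1)$. We can thus choose $\theta=\frac14+o(1)$ with $\ip{\nabla x_i}{d}=1$. Then $x_i$ is $0$ and $1$ at the two endpoints, and the other variables are $\lambda_0+o(1)$.

\emph{Parts (c)--(e).} Replacing $\bar e_j$ by $e_j$ in $d$ shifts all planes $a_m$ and $b_m$ equally, so we may do so when comparing them. Measure values relative to $p_\tau(w_\tau)$. The vector $\zeta_i$ is supported on indices congruent to $k+4$ modulo $7$. Hence $d$ now vanishes at all indices congruent to $k,k+1,k+2$ or $k+3$.

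It follows that $h_\tau=\delta\ge2/5$ at both endpoints. At $y_\tau^0$ we have $p_\tau=\delta$ and $q_\tau<0$, and at $y_\tau^1$ the roles are reversed. Every other model plane is at most $\frac14+o(1)$. This proves (c).

The other tasks of class $i$ are $\tau'=(m,\sigma)$ with $m\in J$. At $w_\tau$, their parents have value $0$ and their target has value $0$ or $-13/5$. The target is constant along $d$, while $p_{\tau'}(y_\tau^0)=\lambda/N$ and $q_{\tau'}(y_\tau^1)=(1-\lambda)/N$. This proves (d). The function $v_{k-1}=a_{k-N+2}-a_{k-N}$ vanishes at $w_\tau$ and is constant along $d$, which proves (e).

\emph{Part (f).} Set the entries $k-2,\dots,k+3$ of each $\zeta_j$ to zero and project onto $U$. The functions $\Delta_{k-1},\dots,\Delta_{k+3}$ have independent gradients and are constant along these 21 vectors. The matrix of derivatives of the 21 variables along them is $4I+o(1)$, which is nonsingular. \qed

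\subsection{Proof of Proposition~\ref{pr:step}}
\emph{Part (i).} Substitute $t=\Lambda+s't'$, and drop for the moment the box and the rows \eqref{rowA}--\eqref{rowB}. The linear program becomes
\[
\min_{u\in U}\ \ip\xi u+\max_F(F+E_F)(u).
\]
The polyhedral function $\max_FF$ grows at least linearly away from its bounded set of minimizers. For small $\eta$, all optimal solutions are therefore near that set, which is $\{w_k^0\}$ or $[w_k^1,w_k^{-1}]$. There the dropped constraints are strict, since $t=O(1)$ and $\kappa$ is small. Dropping them has thus not changed the optimal set.

By Proposition~\ref{pr:wave}, exactly $N$ model planes are tight at each $w_\tau$, and they determine that point. In the interior of the segment only $N-1$ are tight. Hence every nearby vertex of the perturbed program is defined by the planes tight at some $w_\tau$, and lies within $O(e)$ of the unperturbed vertex. If $\sigma=\pm1$, both perturbed vertices are feasible. Comparing their objective values gives $\sigma\ip{\xi}{\nabla v_k}=\ip{\xi}{w_k^\sigma-w_k^{-\sigma}}\le O(e)$.

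\emph{Part (ii).} The rule selects $i$ by Proposition~\ref{pr:chord}(a). We drop the subscript $\tau$. Let $\hat A(u,t)$ and $\hat B_j(u,t)$ be the left sides of the perturbed rows of this task, and set
\[
\tilde A(u)=\hat A(u,\tilde p(u))-Mx_i(u),\qquad
\tilde B_j(u)=\hat B_j(u,\tilde q(u))-M(1-x_i(u)).
\]
The parents are bounded, so $\tilde A=A+O(\kappa^3)$ and $\tilde B_j=B+\vartheta C_j+O(\kappa^3)$. Thus $\tilde A,x_i,\tilde B_0,\dots,\tilde B_{N-4},1-x_i$ form a basis. Let $\tilde\Pi$ project onto the span of the first two along the span of the others. Then $\tilde\Pi=\Pi+O(\kappa^3)$.

At $\kappa=0$ we have $q-p=B-A$, so $p+\Pi(q-p)=h$. This gives the stated estimate for $\tilde h$. It remains to verify the three hypotheses of Proposition~\ref{pr:cut}.

\emph{Validity.} By the definition of $\tilde h$,
\[
\tilde p-\tilde h=s'(\mu\tilde A+\mu'x_i),\qquad
\tilde q-\tilde h=s'\Big(\sum_j\mu_j\tilde B_j+\mu''(1-x_i)\Big).
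\]
For $e=\kappa=0$ we have $\mu=1$ and $\mu_j=1/(N-3)$, so these coefficients remain positive and bounded. Let $\hat\beta=O(\kappa^3)$ be the coefficient of $t$ in $\hat A$. On $\cQ\cap\{x_i=0\}$,
\[
t-\tilde h=(1-s'\mu\hat\beta)(t-\tilde p)+s'\mu\hat A(u,t)\ge0 .
\]
The same computation with $\tilde q$ and the $\hat B_j$ applies when $x_i=1$.

\emph{Tightness.} Let $u$ be near $w$ and put $\lambda=x_i(u)$. Since $\tilde\Pi1=x_i$, the linear functionals
\[
f\mapsto\frac{(f-\tilde\Pi f)(u)}{1-\lambda},\qquad f\mapsto\frac{(\tilde\Pi f)(u)}{\lambda}
\]
send the constant $1$ to $1$. They are therefore evaluations at points $\tilde y^0$ and $\tilde y^1$. We have $u=(1-\lambda)\tilde y^0+\lambda\tilde y^1$. The functions $\tilde A$ and $x_i$ vanish at $\tilde y^0$, and the functions $\tilde B_j$ and $1-x_i$ vanish at $\tilde y^1$. Conversely, these conditions imply the two formulas. So the points are $y^0$ and $y^1$ when $u=w$ and $e=\kappa=0$, and they vary continuously.

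At $(\tilde y^0,\tilde h(\tilde y^0))$, the constraints $t\ge\tilde p$, $\hat A\ge0$ and $x_i\ge0$ hold with equality. The other planes are lower by Proposition~\ref{pr:chord}(c); this comparison does not involve $\Lambda$ or $s'$. All remaining constraints are strict by Proposition~\ref{pr:chord}(b) and the choice of $X$, $\vartheta$ and $M$. Hence this point is in $\cQ$, and likewise for $\tilde y^1$. As there are finitely many tasks, one radius $r>0$ serves for all of them and for all small $\eta$ and $\kappa$.

\emph{Depth.} The violation of $\tilde h$ at the vertex is $s'(\delta+O(e+\kappa))\in(0,4s)$. It suffices to take $4s<r\gamma_\cC/R_\cC$. \qed

\subsection{Proof of Proposition~\ref{pr:run}}
We prove the statement by induction, with the first part of \eqref{inv1} in the sharper form
\begin{equation}\label{sharp}
H_m-H_{m-1}=s_m\big(\Delta_m+\sigma_m\kappa v_m+\psi_mx_{i(m,\sigma_m)}+E_m\big),
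\qquad \|E_m\|\le K_1\kappa^3,\quad|\psi_m|\le K_2\kappa^3 .
\end{equation}
For $-N<m<0$ this holds with $\sigma_m=\psi_m=0$, and $\xi^{-1}=O(\kappa^3)$. The constants are fixed in this order: $K_1$, $K_2$, those in \eqref{inv1}, and that in \eqref{inv2}. Then $\kappa$ is taken small.

\emph{Stage $k$ is executed.} At its start, the only planes needed are $H_{k-N},\dots,H_{k-1}$. Put $s'=s_{k-1}$ and $\Lambda=H_{k-1}-s'a_{k-1}$. Summing at most $N$ instances of \eqref{sharp} gives $H_m=\Lambda+s'(a_m+O(\kappa))$ for $k-N\le m<k$. The constant here is independent of those just listed, because they multiply $\kappa^3$. The vector $\xi$ of Proposition~\ref{pr:step} is $\xi^{k-1}$. Since $s_m\le(1-\kappa^2/2)s_{m-1}$ for $0\le m<k$,
\begin{equation}\label{small}
\|\Lambda\|=O\Big(s+\sum_{0\le m<k}s_m\Big)=O(s/\kappa^2)=O(\kappa).
\end{equation}
Proposition~\ref{pr:step} applies and yields the cut $\Lambda+s'(b_k+O(\kappa))$. It then applies again and yields $H_k=\Lambda+s'(a_k+O(\kappa))$, through a task $\tau=(k,\sigma_k)$. By Proposition~\ref{pr:wave}(iii), the first of these cuts and $H_{k-N}$ are now redundant.

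\emph{Errors do not accumulate.} The parents of $H_k$ are $H_{k-1}$ and $H_{k-2}$. By \eqref{sharp} and \eqref{deadbeat},
\[
H_k-H_{k-1}=-\tilde\Pi(H_{k-1}-H_{k-2})
=-s_{k-1}\big(\rho(1+\varphi\psi_{k-1})A_\tau+O(\kappa^3)\big),
\]
where $\varphi$ is one of the fixed numbers in \eqref{special}. The constant in the error term depends on $K_1$ but not on $K_2$, provided that $|\psi_{k-1}|\le1$. The left side lies in $\operatorname{span}(\tilde A,x_{i(\tau)})$. When also $|\varphi\psi_{k-1}|\le1/2$, it therefore equals $s_k(-\tilde A+\psi_kx_{i(\tau)})$ with
\[
s_k/s_{k-1}=\rho(1+\varphi\psi_{k-1})+O(\kappa^3),\qquad\psi_k=O(\kappa^3),
\]
again with constants independent of $K_2$. Put $E_k=A_\tau-\tilde A$. Its bound, together with that for the initial rows, fixes $K_1$. The last display then fixes $K_2$. This proves \eqref{sharp} and \eqref{inv1} for $k$.

\emph{The slope stays small.} Taking gradients in \eqref{inv1}, and using only $|\xi^{k-1}|\le1$,
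\begin{align*}
\xi^k&=\frac{s_{k-1}}{s_k}(\xi^{k-1}+\bar e_{k-1})-\bar e_{k-1}+\sigma_k\kappa\nabla v_k+O(\kappa^3)\\
&=\xi^{k-1}+\sigma_k\kappa\nabla v_k+O(\kappa^2).
\end{align*}
Proposition~\ref{pr:step}(i) gives $\sigma_k\ip{\xi^{k-1}}{\nabla v_k}\le-|\ip{\xi^{k-1}}{\nabla v_k}|+O(\kappa)$. Hence
\[
|\xi^k|^2\le|\xi^{k-1}|^2-2\kappa|\ip{\xi^{k-1}}{\nabla v_k}|+O(\kappa^2).
\]
Divide the stages into consecutive blocks of $N$. If a block starts with the slope $\xi$, all slopes in it are within $K_3\kappa$ of $\xi$, for a constant $K_3$. If it is complete, its final slope $\xi'$ therefore satisfies
\[
|\xi'|^2\le|\xi|^2-2\kappa\sum_{j}|\xi_{j+2}-\xi_j|+O(\kappa^2).
\]
Since $N$ is odd, steps of size two visit every index. Since also $\sum_j\xi_j=0$, the sum is at least $\max_j|\xi_j|\ge|\xi|/\sqrt N$. So there is a constant $K_4$ such that $|\xi'|\le|\xi|$ whenever $|\xi|\ge K_4\kappa$. Neither $K_3$ nor $K_4$ depends on the constant in \eqref{inv2}. Every block thus starts with $|\xi|\le(K_3+K_4)\kappa$, and $|\xi^k|\le(2K_3+K_4)\kappa$. This proves \eqref{inv2}. \qed

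\subsection{Proof of Theorem~\ref{th:open}}
Parts (i) and (ii) follow from Propositions~\ref{pr:step} and~\ref{pr:run}. By Proposition~\ref{pr:wave}, the two cuts of stage $k$ raise the bound by $s_{k-1}(1/N+O(\kappa))$ and $s_{k-1}(2/N+O(\kappa))$, both positive. By \eqref{small}, all bounds have absolute value $O(s/\kappa^2)$, which is at most $\varepsilon$ for small $s$. This proves (iii).

Every row has a positive coefficient on $t$, so $z^*$ is finite. Take $x\in X$ with binary values in its first 21 coordinates. We claim that, for $\kappa=0$, some left side in \eqref{rowA}--\eqref{rowB} is at most $-3/N$ at $x$. Suppose not, and consider a task $(k,1)$. If its variable is $0$, then \eqref{rowA} gives $a_{k-1}>a_k-3/N$. If it is $1$, averaging \eqref{rowB} gives $a_{k-2}>a_k-3/N$. Following these steps $N$ times produces indices $k'<k$ that are congruent modulo $N$ and satisfy $a_{k'}>a_k-3$. This contradicts $a_{k-N}=a_k-3$.

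For small $\kappa$, the corresponding perturbed row forces $2\kappa^3t\ge2/N$, and hence $t\ge2$. Since $c^\top x\ge-1$, we get $z^*\ge1$. \qed

\subsection{Proof of Theorem~\ref{th:rounds}}\label{app:rounds}
\emph{Planes.} Work in the five-dimensional space $V=\{u\in\R^6:u_1+u_2+u_3=0\}$. Let $f_i=u_i-1$ for $i=1,2,3$. Let $f_4,\dots,f_9$ be linear functions such that $T=\{f_4,\dots,f_9\le1\}$ is a simplex whose six vertices have distinct last coordinates. By enlarging $T$ we can make these functions as small as we wish. Let $f_{10}=\gamma>0$ be constant, and let $G=\max_if_i$. For small $\gamma$, the minimizers of $G$ form the simplex $\gamma T$. Call its vertices $w_1,\dots,w_6$.

For $\vartheta>0$, define
\[
\ip{u}{u'}_\vartheta=\vartheta\sum_{j\le5}u_ju'_j+u_6u'_6,\qquad
v_\sigma(u)=\ip{w_\sigma}{u}_\vartheta-\tfrac12|w_\sigma|_\vartheta^2,\qquad
h_{i,\sigma}=\rho f_i+2+\kappa v_\sigma .
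\]
The parents are $(p_1,q_1)=(f_2,f_3)$, $(p_2,q_2)=(f_1,f_3)$, and $(p_i,q_i)=(f_1,f_2)$ for $i\ge3$.

\emph{Instance.} The master variables are $x_1,\dots,x_{10}\in[0,1]$ and $u\in V$ with $\max_j|u_j|\le2D$. For all $i$ and $\sigma$ they satisfy
\begin{gather*}
x_i=\frac{1+u_4\cos(i\pi/10)+u_5\sin(i\pi/10)}2+\frac{u_3}{4D},\\
p_i-h_{i,\sigma}+Mx_i\ge0,\qquad q_i-h_{i,\sigma}+M(1-x_i)\ge0 .
\end{gather*}
The optimality cuts are $t\ge sf_i$ for $i\le10$, and $t\ge u_i-10$ for $i\le3$. We choose the parameters in this order: $T$ large, $\gamma$ small, $\vartheta$ small, $\rho\in[19/20,1)$ close to $1$, $D$ large with $(1-\rho)(D-1)\ge3$, $\kappa$ small with $\kappa|v_\sigma|\le1$ on the box, $M$ large, and $s$ small.

\emph{Contact points.} Fix $i$ and $\sigma$. Let $u$ be near $w_\sigma$ and put $\lambda=x_i(u)$. We seek $y^0=u-\lambda d$ and $y^1=u+(1-\lambda)d$, where $d\in V$ has $d_6=0$ and $(d_4,d_5)$ parallel to $(\cos(i\pi/10),\sin(i\pi/10))$. We impose
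\[
\ip{\nabla x_i}{d}=1,\qquad h_{i,\sigma}(y^0)=p_i(y^0),\qquad h_{i,\sigma}(y^1)=q_i(y^1).
\]
These are three linear equations in three unknowns.

Consider the limit $u=0$, $f_4=\dots=f_{10}=0$, $\rho=1$, $\kappa=1/D=0$. The system is then nonsingular, $y^1=-y^0$, and $(y^1_4,y^1_5)=(\cos(i\pi/10),\sin(i\pi/10))$. Among the first three coordinates of $y^0$, those belonging to $p_i$ and $q_i$ are $2$ and $-2$ if $i\le3$, and $3$ and $-3$ otherwise. The remaining one is $0$. So $p_i$ is strictly the largest of the ten planes at $y^0$, and $q_i$ is strictly the largest at $y^1$. At both points, $|y|<5$ and every $x_j$ with $j\ne i$ lies in $(0,1)$. These properties persist near the limit.

Both points have last coordinate $u_6$, and the $w_\sigma$ have distinct last coordinates. For small $\vartheta$ and $u$ close enough to $w_\sigma$, both points are therefore strictly closer to $w_\sigma$ than to any other $w_{\sigma'}$ in the norm $|\cdot|_\vartheta$. Equivalently, $v_\sigma>v_{\sigma'}$ there. Hence $p_i\ge h_{i,\sigma'}$ at $y^0$ and $q_i\ge h_{i,\sigma'}$ at $y^1$, for every $\sigma'$. For large $M$, the points $y^0$, $y^1$ and the simplex $\gamma T$ satisfy all master constraints.

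\emph{One round.} Suppose the relaxation contains the ten planes $\Lambda+s'f_i$, where $0<s'\le s$, and all its other planes lie below their maximum on $\{|u|\le9\}$. This holds initially with $\Lambda=0$ and $s'=s$. Express the cost as an affine function $c(u)$, and write the linear part of $(c+\Lambda)/s'$ as $\ip{\xi}{\cdot}_\vartheta$.

The function $G$ grows at least linearly away from $\gamma T$. For small $\xi$, every optimal vertex therefore lies over a $w_\sigma$ that minimizes $\ip{\xi}{\cdot}_\vartheta$ on $\gamma T$. All ten variables are fractional there. The plane $\Lambda+s'h_{i,\sigma}$ is valid on both sides of the $i$-th disjunction, by the master constraints and its parents. The contact points give hypothesis (ii) of Proposition~\ref{pr:cut}, with a radius independent of the round. The violation is close to $s'$ for $i\le3$ and to $2s'$ otherwise, so (iii) holds for small $s$.

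The round thus adds exactly the planes $\Lambda'+\rho s'f_i$, where $\Lambda'=\Lambda+s'(2+\kappa v_\sigma)$. On $\{|u|\le9\}$ each exceeds its predecessor, because $2+\kappa v_\sigma-(1-\rho)f_i>0$. The new slope is $\xi'=(\xi+\kappa w_\sigma)/\rho$.

\emph{The slope stays small.} Choose $r_0>0$ and $r_1\ge2r_0$ such that $\gamma T$ lies between the $|\cdot|_\vartheta$-balls about $0$ of these radii. Require $\rho^2\ge1-r_0^2/r_1^2$, and put $R=\kappa r_1^2/r_0$. Optimality of $w_\sigma$ gives
\[
\rho^2|\xi'|_\varthe^2\le|\xi|_\vartheta^2-2\kappa r_0|\xi|_\vartheta+\kappa^2r_1^2 .
\]
The right side is convex in $|\xi|_\vartheta$. At $0$ it equals $R^2r_0^2/r_1^2$, and at $R$ it equals $R^2(1-r_0^2/r_1^2)$. Both values are at most $\rho^2R^2$. The ball $|\xi|_\vartheta\le R$ is therefore invariant, and it is as small as needed when $\kappa$ is small.

The cost vectors whose initial slope lies in the interior of this ball form an open neighborhood of $0$. Restrict it further so that $|c(u)|<s$ on the box. For all these costs the rounds continue forever. The bounds have absolute value at most $2s+3s/(1-\rho)$, which is at most $\varepsilon$ for small $s$.

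\emph{The optimal value.} At $u=(D,D,-2D,0,0,0)$, every $x_i$ is $0$ and $p_i=D-1\ge f_i$. Hence $h_{i,\sigma}\le\rho(D-1)+3\le p_i$, and the point is feasible for large $M$.

At any point that is feasible with binary $x_1,\dots,x_{10}$, let $f_i$ be the largest of $f_1,f_2,f_3$. One of its parents is at least $h_{i,\sigma}\ge\rho f_i+1$. Hence $f_i\ge1/(1-\rho)\ge20$, which gives $t\ge u_i-10\ge11$. Therefore $1\le z^*<\infty$. \qed

\subsection{Proof of Proposition~\ref{pr:fix}}
The iterate is a vertex of $\cQ\cap F$ with fractional $x_i$, so it lies outside $(\cQ\cap F)^i$. That set is the face $\cQ^i\cap F$ of the polyhedron $\cQ^i$, so the required lifting exists.

Suppose the run is infinite, and let $i$ be the smallest index used infinitely often. Some subspace $F$ occurs with $i$ infinitely often. On $\cQ\cap F\cap\{x_i\in\{0,1\}\}$, all binary variables of index at least $i$ are integral, so cuts from those indices do not change this set. It is therefore eventually constant, and so is $(\cQ\cap F)^i$. Each inequality in the finite description of that polyhedron can then be added only once, a contradiction. \qed

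\end{document}
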